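# Dating a gradual change at the information limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the start of a gradual change in distribution can be dated when nothing is known about the change. Call an estimator honest if it falls before the true onset with probability at most $\alpha$. For regular changes and small $\alpha$, an honest estimator must wait until the Kullback–Leibler information accumulated since the onset reaches $\log(1/\alpha)$, even if it was designed with full knowledge of the change. We construct one tuning-free estimator, for data in any Polish space, that is honest at every sample size and attains this limit with constant one. It does so simultaneously for abrupt, polynomial and infinitely flat onsets, and it loses no logarithmic factor at a fixed level. We also determine when prior knowledge matters. Not knowing which features change multiplies the worst-case delay by exactly $1/\eta$, where $\eta$ is the fraction of the information that a finite partition can retain. Not knowing the speed of the change is free for almost all sample sizes, and costs information of order $\log\log T$ at the worst ones.

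## 1 Introduction

Suppose that the distribution of $T$ time-ordered observations is constant up to an unknown time $\rho^*$ and then starts to drift. Vogt and Dette (2015) gave a general estimator of $\rho^*$, calibrated so that it is rarely too early. It needs a list of the features that may change. Nie and Nicolae (2021) removed that need by using a kernel, and proved consistency.

Both estimators are late. When the change grows like $(u-\rho^*)^\beta$, their delay bounds have the exponent of $T^{-1/(2\beta+2)}$. A method built for a scalar mean and a given $\beta$ achieves $T^{-1/(2\beta+1)}$ (Mallik et al., 2013). Nie and Nicolae close their paper by describing a trade-off between generality and accuracy. This raises the question of how much accuracy a method must give up by knowing neither what changes nor how fast.

We show that, among estimators that are rarely too early, it usually needs to give up none. The benchmark is the delay $\delta_T$ that solves

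$$T\int_{\rho^*}^{\rho^*+\delta_T}\mathrm{KL}(P_u\|P_0)\,du=\log(1/\alpha).$$

Our estimator $\hat\rho$ satisfies $\mathbb P(\hat\rho<\rho^*)\le\alpha$ for all distributions and all $T$. For an onset of any order in any regular model, neither of which it is told,

$$(\hat\rho-\rho^*)/\delta_T\to1\quad\text{in probability},$$

however slowly $\alpha$ tends to zero. No estimator with the same guarantee does better at any one of these changes. For irregular changes we find the price of unknown features exactly, and the price of an unknown speed up to a constant.

The main idea is that a gradual change reveals its own time scale. The observations after a candidate time are independent of those before it. They can therefore choose the window on which the past is tested, without using any of the error probability.

## 2 Problem Statement

Let $(P_u)_{u\in[0,1]}$ be a path of probability measures on a Polish space $\mathcal Y$. We observe independent $Y_t\sim P_{t/T}$ for $t=1,\dots,T$. The onset is

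$$\rho^*=\sup\{u:P_v=P_0\text{ for all }v\le u\},$$

and $\rho^*=1$ means no change. Jumps are allowed, with the convention $P_{\rho^*}=P_0$.

A possibly randomized estimator $\tilde\rho$ is **honest at level $\alpha\in(0,1)$** if

$$\mathbb P(\tilde\rho<\rho^*)\le\alpha\quad\text{for every weakly continuous path.}\tag{1}$$

This is a finite-sample form of the calibration in Section 5.4 of Vogt and Dette (2015). An honest estimator addresses two tasks.

1. (Detection) Declaring a change when $\tilde\rho<1$ is a test of level $\alpha$.
2. (Localization) $\tilde\rho$ is an upper confidence bound for $\rho^*$. We want its delay $\tilde\rho-\rho^*$ to be small.

The requirement is one-sided because a change can always have begun earlier at an undetectably small amplitude.

**Notations.** We write $L=\log(1/\alpha)$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For a finite measurable partition $\mathcal B$, the symbols $\mathrm{KL}_{\mathcal B}$ and $H_{\mathcal B}$ denote divergences between the vectors of cell probabilities. For an interval of integers $I=(a,b]$, $\hat P_I$ is the empirical measure of $(Y_s)_{s\in I}$, and $\bar P_I=\mathbb E\hat P_I$.

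## 3 Methodology

**Existing statistic.** A CUSUM over $[0,u]$ has noise of order $T^{-1/2}$, however recent the change is. A change of duration $x$ contributes $x^{\beta+1}$, which explains the exponent $1/(2\beta+2)$. A window of length $x$ has noise of order only $(x/T)^{1/2}$. However, a union bound over window positions adds $\log T$ to the threshold, and one over window lengths adds $\log\log T$. Either can dominate $L$, so we must avoid both.

**Proposed statistic.** Fix partitions $\mathcal A_1,\mathcal A_2,\dots$ of $\mathcal Y$ such that $\mathcal A_D$ has at most $D$ cells, each refines the previous one, and together they generate the Borel sets. For instance, split one cell at a time along a countable base of balls. A subscript $D$ stands for $\mathcal A_D$.

Let $J=\lfloor\log_2T\rfloor$. A *block of level* $j\in\{0,\dots,J\}$ is an interval $(r2^j,(r+1)2^j]\subset(0,T]$ with $r$ an integer. For a block $I=(a,b]$, put

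$$G_D(I)=|I|\,\mathrm{KL}_D(\hat P_I\|\hat P_{(0,b]}),\qquad S_D(I)=|I|\,H_D^2(\hat P_I,\hat P_{(0,b]}).$$

Evidence that the change has begun by time $t$ comes from the past. List the level-$j$ blocks in $(0,t]$ from right to left as $I_1,I_2,\dots$, and set

$$\widehat C_{D,j}(t)=\max_{r\ge0}\sum_{l=1}^r\big\{(1-1/D)\,G_D(I_l)-D\log D\big\}.\tag{2}$$

Advice about the level comes from the future. With $\max\emptyset=0$, define for $k\ge1$

$$\begin{aligned}Q_{D,j}(t)&=\max\Big\{\frac{S_D(I)}{1+j-i}: I\subset(t,t+2^j]\text{ is a block of level }i\le j\Big\},\\ \hat\jmath_{D,k}(t)&=\max\{j\le J:Q_{D,j}(t)\le2^k\}.\end{aligned}\tag{3}$$

The last set contains $0$, because $H^2\le2$. Thus $\hat\jmath_{D,k}(t)$ is the level of the longest future window that looks unchanged at tolerance $2^k$. We penalize levels by their distance from this advice:

$$\begin{aligned}\pi_{D,j}(t)&=\min_{k\ge1}\,2\log\big\{2Dk\,(1+|j-\hat\jmath_{D,k}(t)|)\big\},\\ \widehat E(t)&=\max_{2\le D\le J+2,\ 0\le j\le J}\big\{\widehat C_{D,j}(t)-\pi_{D,j}(t)\big\}.\end{aligned}\tag{4}$$

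**Detection and localization.** Let

$$\hat\tau=\max\{0\le t\le T:\widehat E(t)<L\},\qquad\hat\rho=\min\{1,(\hat\tau+1)/T\}.\tag{5}$$

This is well defined, since $\widehat E(0)<0$. Because we take the last time with insufficient evidence, the estimator can be early only if the single test at the true onset rejects. No correction over positions is needed.

**Practical considerations.** There is no bandwidth or smoothness parameter, and no simulated threshold. Appendix A shows that the running time is $O(T\log^3T)$.

## 4 Theory

**Honesty.** The first result needs no regularity.

**Theorem 4.1.** *For every path, every $T$ and every $\alpha$, we have $\mathbb P(\hat\rho<\rho^*)\le\alpha$.*

**Localization.** From now on $0<\rho^*<1$. The assumptions concern only a right neighbourhood of $\rho^*$. Afterwards the path may do anything, including return to $P_0$.

**Assumption 1.** *There are $u_0>\rho^*$ and a nondecreasing $w:(\rho^*,u_0]\to(0,\infty)$ such that $H^2(P_u,P_v)/w(u)\to0$ whenever $u,v\downarrow\rho^*$ and $w(v)/w(u)\to1$.*

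**Assumption 2.** *As $u\downarrow\rho^*$, $\mathrm{KL}(P_u\|P_0)/w(u)\to1$.*

When the divergence is infinite, we use the following instead.

**Assumption 2′.** *As $u\downarrow\rho^*$, $H^2(P_u,P_0)=O(w(u))$, and $w(u)=O(H_D^2(P_u,P_0))$ for some $D$.*

*Remark* 4.2. In words, the distance from $P_0$ is essentially increasing, and the path cannot move much while that distance stays nearly fixed. The speed is unrestricted: $w$ may have jumps and plateaus, or vanish to infinite order.

Extend $w$ by $0$ on $[0,\rho^*]$ and by $w(u_0)$ on $(u_0,\infty)$. Define $F$ and $\delta$ by

$$F(u)=\int_0^uw(v)\,dv,\qquad F(\rho^*+\delta(x))=x\quad(x>0).$$

The benchmark delay is $\delta(L/T)$. Since $F$ is convex, $\delta$ is concave, and $\delta(cx)\le c\,\delta(x)$ for $c\ge1$.

Two quantities measure irregularity. Under Assumption 2, the **visible fraction** of the information is

$$\eta=\sup_{\mathcal B\text{ finite}}\ \liminf_{u\downarrow\rho^*}\frac{\mathrm{KL}_{\mathcal B}(P_u\|P_0)}{\mathrm{KL}(P_u\|P_0)}\in[0,1].$$

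It equals one in regular models (Section 5). The irregularity of the speed at sample size $T$ is

$$\Gamma_T=2+\sum_{k\ge1}2^{-k/2}\{\lambda(2^k/T)-\lambda(1/T)\},\qquad\lambda(x)=\log w(\rho^*+\delta(x)).$$

By Lemma 5, $\Gamma_T$ is bounded for the usual speeds. For every speed it is $O(\log T)$ and is bounded on logarithmic average. Our main result is the following.

**Theorem 4.3.** *Suppose Assumptions 1 and 2 hold and $\eta>0$. For every $\varepsilon>0$ there are constants $K,c>0$, depending on $\varepsilon$, the path and the partitions, and random variables $Z_T$ with $\mathbb P(Z_T>x)\le Ke^{-x}$, with the following property. For all large $T$, and simultaneously for all $\alpha$ with $L+Z_T\le cT$,*

$$\hat\rho-\rho^*\le(1+\varepsilon)\,\delta\Big(\frac{L/\eta+K\log\Gamma_T+KZ_T}{T}\Big).\tag{6}$$

*Under Assumptions 1 and 2′, the same holds with $\eta$ replaced by a positive constant.*

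**Corollary 4.1.** *Suppose Assumptions 1 and 2 hold and $\eta>0$. Let $L=L_T\to\infty$ with $L_T=o(T)$. For every $\varepsilon>0$,*

$$\mathbb P\big\{0\le\hat\rho-\rho^*\le(1/\eta+\varepsilon)\,\delta(L_T/T)\big\}\to1$$

*in each of the following cases:*

*(a) $w$ is log-concave on $(\rho^*,u_0]$, or $\sup_{x>0}w(\rho^*+2x)/w(\rho^*+x)<\infty$;*

*(b) $w$ is arbitrary and $L_T/\log\log T\to\infty$;*

*(c) $w$ is arbitrary and $T\to\infty$ outside a set of logarithmic density zero.*

*With $\alpha=1/T$ and any $w$, $\mathbb E|\hat\rho-\rho^*|\le(1/\eta+o(1))\,\delta(\log T/T)$. With $\alpha$ fixed and $w$ as in (a), $(\hat\rho-\rho^*)_+=O_p(\delta(1/T))$. The last statement also holds under Assumptions 1 and 2′.*

**Optimality.** In the next theorem, the competing estimator may be designed for the given path.

**Theorem 4.4.** *Fix a path satisfying Assumption 1, and let $\tilde\rho_T$ be honest at level $\alpha_T=e^{-L_T}$.*

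*(1) If Assumption 2 holds, $\eta=1$, $L_T\to\infty$ and $L_T=o(T)$, then for every $\varepsilon\in(0,1)$,*
$$\mathbb P\{\tilde\rho_T-\rho^*<(1-\varepsilon)\,\delta(L_T/T)\}\to0.$$

*(2) If Assumption 2 or 2′ holds, there is a constant $C$ such that, for all large $T$ and all $x\in(0,1]$,*
$$\mathbb P\{\tilde\rho_T-\rho^*<x\,\delta(1/T)-2/T\}\le\alpha_T+C\sqrt x.$$

*Remark* 4.5. When $\eta=1$, Corollary 4.1 and part (1) give $(\hat\rho-\rho^*)/\delta(L_T/T)\to1$ in probability in cases (a)–(c). This is optimal at each individual path. Part (2) shows that the fixed-level rate is optimal for gradual changes, for which $T\delta(1/T)\to\infty$.

**The price of unknown features.** A *time change* is a continuous nondecreasing $\vartheta:[0,1]\to[0,1]$ that is the identity on $[0,\rho^*]$ and exceeds $\rho^*$ afterwards. A *relabeling* is an invertible $P_0$-preserving transformation $g$ of $\mathcal Y$. It replaces each observation $Y$ by $g^{-1}(Y)$, which alters the features that change but none of the divergences. Both operations preserve Assumptions 1 and 2 and the value of $\eta$, with $w\circ\vartheta$ in place of $w$.

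For nonatomic $P_0$, the relabelings modulo null sets form a Polish group in the weak topology (Halmos, 1956). In this topology, $g_n\to g$ means $P_0(g_n^{-1}A\,\triangle\,g^{-1}A)\to0$ for every measurable $A$.

**Theorem 4.6.** *Suppose Assumptions 1 and 2 hold, $P_0$ is nonatomic and $\eta<1$. The path has a time change, with associated function $\delta$, for which the following holds. Let $\tilde\rho_{T,L}$ be any estimators that are honest at level $e^{-L}$. For every $g$ in a dense $G_\delta$ set of relabelings, there are $T_n\to\infty$ and $\sqrt{T_n}\le L_n=o(T_n)$ such that, under the time-changed and relabeled path,*

$$\mathbb P\{\tilde\rho_{T_n,L_n}-\rho^*<r\,\delta(L_n/T_n)\}\to0\qquad\text{for every }r<1/\eta.$$

*Here $1/0=\infty$.*

*Remark* 4.7. By Corollary 4.1(b), $\hat\rho$ achieves the factor $1/\eta$ under all time changes and relabelings. So $1/\eta$ is the exact minimax factor over this family, whichever path we start from. In particular, in this regime the benchmark is attainable without knowledge of features and speed if and only if $\eta=1$.

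**The price of unknown speed.** The term $\log\Gamma_T=O(\log\log T)$ in (6) has the right worst-case order.

**Theorem 4.8.** *Let $1\le L_T\le\frac14\log\log T$ for large $T$, and let $\tilde\rho_T$ be honest at level $\alpha_T=e^{-L_T}$. There is a continuous nondecreasing $\mu$ with $\mu(0)=0$ such that the path $P_u=N(\mu(u),1)$, with $w=\mu^2/2$, has $0<\rho^*<1$ and satisfies, along a subsequence,*

$$\mathbb P\Big\{\tilde\rho_T-\rho^*<\frac{\log\log T}{4L_T}\,\delta(L_T/T)\Big\}\le\alpha_T+o(1).$$

Hence the exceptional sample sizes in Corollary 4.1(c) cannot be removed, even for a monotone Gaussian mean.

## 5 Examples

The same estimator is used in every example. Sharp statements refer to $L\to\infty$ with $L=o(T)$.

**Regular models.** Let $(Q_a)_{a\ge0}$ be differentiable in quadratic mean at $0$, with score $s$ and Fisher information $\mathcal I>0$. Suppose also that $\mathrm{KL}(Q_a\|Q_0)\sim\mathcal Ia^2/2$. Let $P_0=Q_0$ and $P_u=Q_{a(u)}$, where $a(u)\to0$ as $u\downarrow\rho^*$ and $a$ is asymptotic to a positive nondecreasing function.

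Then $H(P_u,P_v)\le\frac12\sqrt{\mathcal I}\,|a(u)-a(v)|+o(a(u)+a(v))$, so Assumptions 1 and 2 hold with $w\sim\mathcal Ia^2/2$. Moreover $\mathrm{KL}_{\mathcal B}(Q_a\|Q_0)/a^2\to\frac12\mathbb E_{Q_0}[\mathbb E(s\mid\mathcal B)^2]$, so $\eta=1$. If $a(u)\sim c(u-\rho^*)^\beta$, we obtain

$$\hat\rho-\rho^*=(1+o_p(1))\Big(\frac{2(2\beta+1)\log(1/\alpha)}{\mathcal I\,c^2\,T}\Big)^{1/(2\beta+1)}.$$

This covers the location, volatility and network models simulated by Nie and Nicolae. The flat onset $a(u)=e^{-1/(u-\rho^*)}$, which has no finite cusp order, also falls under case (a).

**Abrupt changes.** Suppose that $P_u=Q$ just after $\rho^*$, with $0<\mathrm{KL}(Q\|P_0)<\infty$. Then $w$ is constant, and $\eta=1$ because $\mathrm{KL}=\sup_{\mathcal B}\mathrm{KL}_{\mathcal B}$. The delay is $(1+o_p(1))L/\mathrm{KL}(Q\|P_0)$ observations.

**Mixtures.** Let $P_u=(1-a(u))P_0+a(u)Q$, where $a$ is positive and nondecreasing after $\rho^*$ and $a(\rho^*+)=0$. Suppose $0<\mathrm{KL}(Q\|P_0)<\infty$, and take $w(u)=\mathrm{KL}(P_u\|P_0)$. For $v<u$, convexity gives

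$$H^2(P_u,P_v)/w(u)\le1-a(v)/a(u)\le1-w(v)/w(u),$$

so Assumption 1 holds. Dominated convergence and Fatou's lemma give $w/a^2\to\chi^2(Q\|P_0)/2$, and likewise on each finite partition. Hence $\eta=1$ if $\chi^2(Q\|P_0)$ is finite, and $\eta=0$ otherwise.

**New categories.** In the string experiment of Nie and Nicolae, $P_0$ and $Q$ have disjoint finite supports and $a$ is linear. Assumptions 1 and 2′ hold with $w=a$, so our delay at a fixed level is $O_p(T^{-1/2})$. The order in their Corollary B.1 is $(\log T/T)^{1/4}$.

**Intermediate visibility.** Let $P_0$ be uniform on $[0,1]$, with Rademacher functions $r_0,r_1,\dots$. For small $x=u-\rho^*$, write $\log(1/x)=k+z$ with $k$ an integer and $0\le z<1$. Given $e\in[0,1]$, let $P_u$ have density

$$1+x\big[\sqrt e\,r_0+\sqrt{1-e}\,\{r_k\cos(\pi z/2)+r_{k+1}\sin(\pi z/2)\}\big].$$

Assumptions 1 and 2 hold with $w=x^2/2$. Since $r_k\to0$ weakly in $L^2$, we have $\eta=e$.

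## 6 Related Work

**Gradual changes.** For an onset of order $\beta$, Nie and Nicolae (2021, Theorem B.3) obtain a delay of order $(\log T/T)^{1/(2\beta+2)}$ for a population version of their threshold estimator. Vogt and Dette (2015, Theorem 5.3) obtain the same exponent and allow dependent data.

For scalar regression, the exponent $1/(2\beta+1)$ is known (Raimondo, 1998; Mallik et al., 2013), and Mallik et al. (2011) stress that the order is usually unknown. Hušková et al. (2026) reach this exponent up to logarithmic factors for increasing functions. Further smoothness or a parametric form permits faster rates by extrapolation (Goldenshluger et al., 2006; Hušková, 1999). By Theorem 4.4, such rates are incompatible with (1). We know of no earlier method that attains the information limit path by path, and of no analogue of Theorem 4.6.

**Distribution-free localization.** Testing exchangeability with martingales goes back to Vovk et al. (2003). Dandapanthula and Ramdas (2025) let a score depend on the unordered data on one side of a candidate time and on the data on the other side. Our penalty uses the same freedom to select a scale. Hore and Ramdas (2026) test nested exchangeability hypotheses until the first non-rejection, which is also the logic of (5). The last two papers assume an exchangeable post-change segment, which excludes gradual changes.

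**Sequential detection.** Information bounds on delay, and the change of measure behind Lemma 4, follow Lorden (1971) and Lai (1998). Liang et al. (2021) treat nonstationary post-change laws, and Bhattacharyya and Ramdas (2026) give optimal distribution-free detectors. A stopping rule cannot use later observations, as (3) and (5) do.

**Adaptation.** The rule (3) borrows from Lepski (1990) and from the scale-dependent calibration of Dümbgen and Spokoiny (2001). Theorem 4.6 is in the spirit of Janssen (2000), who showed that a test can have substantial local power in only finitely many orthogonal directions. Theorem 4.8 uses the usual second-moment method for mixtures of alternatives.

## 7 Discussion

Among honest estimators of a regular onset, generality costs nothing to first order. For irregular onsets, $\eta$ and $\Gamma_T$ account for the cost.

The delay bounds are asymptotic, and the constant $K$ may be large when a fine partition is needed to see the change. We make no claim about accuracy in small samples. Independence is used in both honesty and efficiency, and the dependent case remains open.

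# A Summary of the Proposed Procedure

**Algorithm 1.** The input is the level $\alpha$ and the cell of each $Y_t$ in $\mathcal A_{J+2}$.

1. For each $2\le D\le J+2$, compute $G_D$ and $S_D$ on all blocks from cumulative cell counts.
2. For each $D$ and $j$, compute (2) from left to right by the recursion $\widehat C\leftarrow\{\widehat C+(1-1/D)G_D(I)-D\log D\}_+$.
3. Compute (3) by sliding maxima, and then (4).
4. Return (5).

**Computational complexity analysis.** There are at most $2T$ blocks. Since $S_D\le2T$, only $k\le J+2$ matters in (4). Step 3 takes $O(T)$ time for each triple $(D,i,j)$ or $(D,j,k)$, and it dominates the other steps. The total is $O(T\log^3T)$.

# B Technical Proofs

**Notations.** Write $\rho=\rho^*$, $\Gamma=\Gamma_T$, $\bar w=w(u_0)$, $w_s=w(s/T)$ and $W(s)=TF(s/T)$. By monotonicity,

$$W(b)-W(a)\le\sum_{a<s\le b}w_s\le W(b+1)-W(a+1)\le W(b)-W(a)+\bar w.\tag{7}$$

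Let $\mathcal G_t$ be the $\sigma$-field of events invariant under permutations of $Y_1,\dots,Y_t$. It grows as $t$ decreases. Put $\varphi(x,y)=x\log(x/y)-x+y$, with the usual conventions at zero. For probability vectors $q,p$ and $B\ge1$, define

$$\Phi_B(q,p)=\sum_l\min\{\varphi(q_l,p_l),\,B(\sqrt{q_l}-\sqrt{p_l})^2\}.$$

## B.1 Technical Lemmas

These lemmas are proved in Section B.8.

**Lemma 1.** *If $Y_1,\dots,Y_b$ are identically distributed and $I=(a,b]$, then*
$$\mathbb E\big[\exp\{(1-1/D)G_D(I)-D\log D\}\mid\mathcal G_b\big]\le1.$$

**Lemma 2.** *We have $\varphi(x,y)\ge(\sqrt x-\sqrt y)^2$, and hence $H^2\le\Phi_B\le\min\{\mathrm{KL},BH^2\}$. There is a constant $C_B$ such that*
$$|\Phi_B(q,p)^{1/2}-\Phi_B(q',p')^{1/2}|\le C_B\{H(q,q')+H(p,p')\}.$$
*For each $p$ there is a $B$ such that $\Phi_B(q,p)=\mathrm{KL}(q\|p)$ for all $q\ll p$.*

**Lemma 3.** *For every finite partition $\mathcal B$ and $\varepsilon>0$, there is a $D$ such that, for all $Q$,*
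$$\mathrm{KL}_{\mathcal B}(Q\|P_0)\le\mathrm{KL}_D(Q\|P_0)+\varepsilon\,\mathrm{KL}(Q\|P_0).$$

**Lemma 4.** *Let $\tilde\rho$ be honest at level $e^{-L}$, let $\mathbb P=\bigotimes_{s\le T}Q_s$, and let $t\le T$. Obtain $\mathbb P'$ by replacing $Q_1,\dots,Q_t$ with $P_0$. Then $\mathbb P'(\tilde\rho<t/T)\le e^{-L}$. Suppose further that $\Lambda=\sum_{s\le t}\mathrm{KL}(Q_s\|P_0)<\infty$, and define $\Lambda_{\mathcal B}$ likewise. For every $x>0$,*
$$\mathbb P(\tilde\rho<t/T)\le e^{\Lambda_{\mathcal B}+2x-L}+\frac{C\Lambda_{\mathcal B}}{x^2}+\frac{\Lambda-\Lambda_{\mathcal B}+1}{x},$$
*where $C$ depends only on $\mathcal B$ and $P_0$.*

**Lemma 5.** *For every $w$, we have $\Gamma_T=O(\log T)$ and $\sum_{T\le n}\Gamma_T/T=O(\log n)$. In case (a) of Corollary 4.1, $\Gamma_T=O(1)$.*

## B.2 Proof of Theorem 4.1

Let $\tau=\lfloor T\rho\rfloor$. If $\hat\rho<\rho$, then $\hat\tau<\tau$, so $\widehat E(\tau)\ge L$.

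Take $t=\tau$ in (2). By Lemma 1, the exponentials of the partial sums form a nonnegative supermartingale in $r$. Its filtration starts at $\mathcal G_\tau$ and continues with the fields $\mathcal G_a$ at the left endpoints of $I_1,I_2,\dots$. Ville's maximal inequality gives

$$\mathbb P(\widehat C_{D,j}(\tau)\ge x\mid\mathcal G_\tau)\le e^{-x}.$$

For $I\subset(\tau,T]$, the statistic $S_D(I)$ is symmetric in $Y_1,\dots,Y_\tau$. Hence every $\pi_{D,j}(\tau)$ is $\mathcal G_\tau$-measurable, and

$$\mathbb P(\widehat E(\tau)\ge L\mid\mathcal G_\tau)\le\alpha\sum_{D,j}e^{-\pi_{D,j}(\tau)}\le\frac\alpha4\sum_{D\ge2}\frac1{D^2}\sum_{k\ge1}\frac1{k^2}\sum_{n\in\mathbb Z}\frac1{(1+|n|)^2}\le\alpha.\qquad\square$$

## B.3 Proof of Theorem 4.3

Let $\varepsilon\in(0,1)$. We first choose $D\ge10/\varepsilon$, $B\ge1$ and $\theta>0$ such that, on the partition $\mathcal A_D$ and for $u$ near $\rho$,

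$$\Phi_B(P_u,P_0)\ge\theta w(u).\tag{8}$$

Under Assumption 2, Lemmas 2 and 3 allow $\theta=\eta/(1+\varepsilon)$. Under Assumption 2′, take $B=1$. In both cases $H^2(P_u,P_0)=O(w(u))$.

We will prove (6) with $\theta$ in place of $\eta$ and $1+3\varepsilon$ in place of $1+\varepsilon$. This suffices, because $\delta$ is concave and $\varepsilon$ is arbitrary.

Throughout, $T$ is large. Constants $c,C$ may change from line to line. They may depend on the path, the partitions, $\varepsilon$, $D$, $B$ and $\theta$. They do not depend on $T$, $L$, the data, or the constants $K_1,R,K$ chosen below.

**Step 1: reference scale and flat blocks.** Set

$$t_1=\lfloor T(\rho+\delta(1/T))\rfloor,\qquad w_*=w(\rho+\delta(1/T)),\qquad j_*=\log_2(1/w_*).$$

Then $W(t_1)\le1$ and $1/w_*\le T\delta(1/T)=o(T)$. For $s>t_1$ we have $W(s)>1$, $w_s\ge w_*$, and

$$\log(w_s/w_*)\le\Gamma\sqrt{2W(s)},\qquad(s-t_1)w_*\le CW(s).\tag{9}$$

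The first bound uses the term of $\Gamma$ with $2^{k-1}<W(s)\le2^k$. The second follows from (7).

For a block $I=(a,b]$, define its signal and its noise by

$$y(I)=|I|w_b,\qquad N(I)=|I|H_D^2(\hat P_I,\bar P_I)+b\,H_D^2(\hat P_{(0,b]},\bar P_{(0,b]}).$$

Take $\zeta\in(0,1]$ and $u_1\in(\rho,u_0]$. Put $t_{\rm end}=\lfloor Tu_1\rfloor$ and $t_{\rm mid}=\lfloor T(\rho+u_1)/2\rfloor$. Call a block in $(t_1,t_{\rm end}]$ *flat* if $w_b\le(1+\zeta)w_{a+1}$. Call it *informative* if it is flat and $y(I)\ge2$.

Given $\xi>0$, we can choose $\zeta$ and $u_1-\rho$ so small that every flat block satisfies

$$H(\bar P_I,P_{b/T})+H(\bar P_{(0,b]},P_0)\le\xi\sqrt{w_b}.$$

The first term is controlled by Assumption 1 and the convexity of $H^2$. For the second, convexity gives $H^2(\bar P_{(0,b]},P_0)\le Cw_b(u_1-\rho+1/T)/\rho$. Lemma 2 and (8) now yield

$$\{|I|\Phi_B(\hat P_I,\hat P_{(0,b]})\}^{1/2}\ge(\sqrt\theta-C_B\xi)\sqrt{y(I)}-2C_B\sqrt{N(I)}.$$

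Fix $\xi$ small enough, and then fix $\zeta$ and $u_1$. Every flat block then satisfies

$$\min\{G_D(I),BS_D(I)\}\ge(1-\varepsilon/10)\,\theta\,y(I)-CN(I).\tag{10}$$

**Step 2: uniform control of the noise.** Let $X$ be a sum of independent Bernoulli variables with mean $\nu$. Chernoff's bound for either tail at $x$ is $e^{-\varphi(x,\nu)}$. So Lemma 2 gives $\mathbb P\{(\sqrt X-\sqrt\nu)^2>x\}\le2e^{-x}$. As $N(I)$ is a sum of at most $2D$ such terms,

$$\mathbb P(N(I)>2Dx)\le4De^{-x}.$$

Consider two families: all blocks in $(t_1,t_{\rm end}]$, and the informative blocks. In each family, number the blocks of each level $i$ from left to right by $n(I)=1,2,\dots$. Let $Z-1$ be the maximum, over both families, of

$$\{N(I)/(2D)-2\log(1+|i-j_*|)-2\log n(I)\}_+.$$

A union bound gives $\mathbb P(Z>x)\le Ce^{-x}$. We take $Z_T=Z$. The rest of the proof is deterministic.

In the first family, (9) gives $n(I)\le CW(b)2^{j_*-i}$. Therefore

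$$N(I)\le C\{Z+|i-j_*|+\log W(b)\}.\tag{11}$$

An informative block has $\sum_{s\in I}w_s\ge1$, so $n(I)\le CW(b)$ in the second family. It also has $1/w_b\le2^i\le b-t_1$. Write $\Xi(t)=Z+\log\Gamma+\log W(t)$. By (9), informative blocks satisfy

$$|i-j_*|\le C\Gamma W(b),\qquad N(I)\le C\,\Xi(b).\tag{12}$$

**Step 3: finding an informative block.** There are constants $C_0,R_0$ with the following property. Let $(a,b]\subset(t_1,t_{\rm end}]$ be any interval, of length $m$, with $mw_{a+1}\ge C_0$. Then it contains an informative block $I$, among the last $R_0$ blocks of its level in $(0,b]$, such that

$$y(I)\ge\frac{m^2w_{a+1}}{R_0^2\,|I|}.\tag{13}$$

To prove this, put $r_0=\lceil\log4/\log(1+\zeta)\rceil$ and $R_0=4(r_0+2)$. Choose $n\in\{1,\dots,m\}$ to maximize $n^2w_{b-n+1}$. Comparison with $m$ gives $n^2w_{b-n+1}\ge m^2w_{a+1}$, and so $n\ge C_0/\bar w$. Comparison with $\lceil n/2\rceil$ shows that $w$ varies by a factor of at most $4$ on the first $\lfloor n/2\rfloor+1$ points of $(b-n,b]$.

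For $C_0$ large, there is a level $i$ with $n/R_0<2^i\le2n/R_0$. Those points contain at least $r_0+1$ blocks of level $i$, and at most $r_0$ of them can fail to be flat. A flat one has $y(I)\ge|I|m^2w_{a+1}/n^2$, which gives (13). It is informative if $C_0\ge2R_0^2$.

**Step 4: the future identifies the scale.** Let $t_1<t\le t_{\rm mid}$. We show that

$$\pi_{D,i}(t)\le C\,\Xi(t)\quad\text{whenever }(t_1,t]\text{ contains an informative block of level }i.\tag{14}$$

*A short window looks unchanged.* Let $n$ be the least positive integer with $nw_{t+n}\ge1$. Then $n\le\lceil1/w_*\rceil=o(T)$, so $t+n\le t_{\rm end}$. Minimality gives $W(t+n)\le W(t)+1+\bar w$. Choose $j_0$ with $n/2<2^{j_0}\le n$. Since $n\ge1/w_{t+n}$, (9) gives $|j_0-j_*|\le C\Gamma W(t)$.

Let $I=(a,b]\subset(t,t+2^{j_0}]$ be a block of level $i$. Apply the triangle inequality through $\bar P_I$, $P_0$ and $\bar P_{(0,b]}$, then convexity and (11). This gives

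$$S_D(I)\le4N(I)+8\sum_{s\le b}H^2(P_{s/T},P_0)\le C\{Z+\Gamma W(t)+j_0-i\}.$$

Hence $Q_{D,j_0}(t)\le q:=C_1\{Z+\Gamma W(t)\}$ for a constant $C_1\ge2$. With $k=\lceil\log_2q\rceil$, we obtain $\hat\jmath_{D,k}(t)\ge j_0$.

*Every long window shows the change.* Let $j\le J$ satisfy $2^jw_*\ge K_1q$, where $K_1$ is a large constant. Put $m=\min\{2^j,t_{\rm end}-t\}$, so that $m\ge c2^j$. Step 3, applied to $(t,t+m]$, gives an informative block $I=(a,b]$ of some level $i$ with

$$y:=y(I)\ge cK_12^{j-i}q.$$

For $K_1$ large, $W(b)\le W(t)+2^{j-i}y\le y+y^2$. By (10) and (12),

$$S_D(I)\ge cy-C(q+\log y)>2q\,(1+j-i),$$

once $K_1$ is large enough. Thus $Q_{D,j}(t)>2^k$ for all such $j$.

Fix $K_1$, and let later constants depend on it. The two parts together give $|\hat\jmath_{D,k}(t)-j_*|\le Cq$. For the levels $i$ in (14), the bound (12) then gives $|i-\hat\jmath_{D,k}(t)|\le Cq$. So $\pi_{D,i}(t)\le C\log q\le C\Xi(t)$, which proves (14).

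We record the consequence. Let $\mathcal J$ be a nonempty set of informative blocks of one level, all among the last $r$ blocks of that level in $(0,t]$. Every block has $G_D\ge0$. Therefore (10), (12) and (14) imply

$$\widehat E(t)\ge(1-\varepsilon/5)\,\theta\sum_{I\in\mathcal J}y(I)-Cr\,\Xi(t).\tag{15}$$

**Step 5: the error term is negligible.** For $t>t_1$, define

$$V(t)=\max_{t_1<s\le t}(t-s+1)w_s.$$

Then $t-t_1\le V(t)/w_*$, and $w_s\le\min\{w_t,V(t)/(t-s+1)\}$ for $t_1<s\le t$. By (7) and (9),

$$W(t)\le1+\int_0^{V(t)/w_*}\min\{w_t,V(t)/x\}\,dx\le1+V(t)\{1+\Gamma\sqrt{2W(t)}\}.$$

Hence $\sqrt{W(t)}\le2\Gamma(1+V(t))$. For a large constant $K$, set

$$L'=L/\theta+K(Z+\log\Gamma)\ge K.$$

It follows that

$$\Xi(t)\le\omega_K\max\{L',V(t)\},\qquad\omega_K=C\,\frac{\log(1+K)}K.\tag{16}$$

**Step 6: the evidence stays above the threshold.** Define

$$t^*=\lceil T(\rho+\delta(L'/T))\rceil,\quad d=t^*-t_1,\quad t_2=t^*+\lceil\varepsilon d\rceil,\quad t_3=t_2+\lceil\varepsilon d\rceil.$$

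Since $W(t^*)-W(t_1)\ge L'-1$, we have

$$d\ge\frac{L'-1}{\bar w},\qquad w_{t^*}\ge\frac{L'-1}d,\qquad\sum_{t_1<s\le t_2}w_s\ge(1+\varepsilon)(L'-1).\tag{17}$$

We claim that $\widehat E(t)\ge L$ for all $t_3\le t\le T$. Put $M=2R_0^2$ and consider three cases.

*Case 1: $t\le t_{\rm mid}$ and $V(t)>ML'$.* Apply Step 3 to $(s-1,t]$, where $s$ attains $V(t)$. It gives a block with $y(I)\ge V(t)/R_0^2$. For $K$ large, (15) and (16) yield

$$\widehat E(t)\ge\tfrac45\theta V(t)/R_0^2-CR_0\omega_KV(t)\ge\theta V(t)/M\ge L.$$

*Case 2: $t\le t_{\rm mid}$ and $V(t)\le ML'$.* The definition of $V$ and (17) give

$$w_{t_2}\le\frac{ML'}{\varepsilon d},\qquad t-t_1\le3Md.$$

Let $R$ be a large constant, and take $K$ so large that $d\ge R$. Cut $(t_1,t_2]$ along the blocks whose length lies in $(d/(2R),d/R]$.

Discard the blocks whose largest value of $w_s$ is at most $\varepsilon L'/(20d)$. Since $t_2-t_1\le2d$, they carry at most $\varepsilon L'/10$ of the sum in (17).

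Next discard the two incomplete end pieces and the remaining blocks that are not flat. There are at most $3+\log(20M/\varepsilon^2)/\log(1+\zeta)$ such pieces, and each carries at most $ML'/(\varepsilon R)$. Fix $R$, independently of $K$, so that their total is at most $\varepsilon L'/10$.

For $K$ large, the blocks that remain have $y(I)\ge\varepsilon L'/(40R)\ge2$, so they are informative. Their signals sum to at least $(1+3\varepsilon/4)L'$. They lie among the last $6MR$ blocks of their level in $(0,t]$. For $K$ large, (15) and (16) give

$$\widehat E(t)\ge(1-\varepsilon/5)(1+3\varepsilon/4)\,\theta L'-6CM^2R\,\omega_KL'\ge\theta L'\ge L.$$

*Case 3: $t>t_{\rm mid}$.* The monotone function $w$ has a continuity point in $(\rho,(\rho+u_1)/2)$. Hence $(t_1,t_{\rm mid}]$ contains an informative block with $|I|\ge cT$ and $y(I)\ge cT$. There are boundedly many blocks of its level. Taking $k=1$ in (4) bounds every penalty for our $D$ by $C\log\log T$. By (10) and (12),

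$$\widehat E(t)\ge cT-C(Z+\log T).$$

This is at least $L$ when $(L+Z)/T$ is below a small constant.

The claim gives $\hat\rho\le t_3/T$. With $\Delta=T\delta(L'/T)$, we have $t_3-T\rho\le(1+2\varepsilon)\Delta+7$ and $\Delta\ge K/\bar w$. So $\hat\rho-\rho\le(1+3\varepsilon)\,\delta(L'/T)$ for $K$ large. $\square$

## B.4 Proof of Corollary 4.1

By Lemma 5, $\log\Gamma_T=o(L_T)$ in cases (a) and (b). For (c), let $\mathcal N=\{T:\Gamma_T>L_T\}$. Since $L_T\to\infty$, Lemma 5 gives

$$\sum_{T\le n,\,T\in\mathcal N}\frac1T\le\sum_{T\le n}\frac{\Gamma_T}{TL_T}=o(\log n).$$

So $\mathcal N$ has logarithmic density zero, and $\log\Gamma_T=o(L_T)$ outside it. In all three cases, (6), the concavity of $\delta$ and Theorem 4.1 give the first assertion.

For $\alpha=1/T$, apply Jensen's inequality to (6). The events $\{L+Z_T>cT\}$ and $\{\hat\rho<\rho\}$ contribute $O(1/T)$ to the risk. This is negligible, because $\delta(\log T/T)\ge\log T/(\bar wT)$. The fixed-level assertion follows directly from (6) and Lemma 5. $\square$

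## B.5 Proof of Theorem 4.4

(1) Let $t=\lceil T(\rho+(1-\varepsilon)\delta(L_T/T))\rceil$, so that $t/T\to\rho$. Assumption 2, (7) and the convexity of $F$ give $\Lambda\le(1-\varepsilon+o(1))L_T$ in Lemma 4. Since $\eta=1$, for each $\xi>0$ there is a $\mathcal B$ with $\Lambda-\Lambda_{\mathcal B}\le\xi L_T$ for large $T$. Take $x=\varepsilon L_T/4$. Lemma 4 gives $\limsup\mathbb P(\tilde\rho_T<t/T)\le4\xi/\varepsilon$. Now let $\xi\to0$.

(2) Let $t=\lfloor T(\rho+\delta(x/T))\rfloor-1$. By (7), $\sum_{s\le t}H^2(P_{s/T},P_0)\le CW(t+1)\le Cx$. So the measures $\mathbb P$ and $\mathbb P'$ of Lemma 4 are within $\sqrt{Cx}$ in total variation. Finally, $t/T\ge\rho+x\delta(1/T)-2/T$ by concavity. $\square$

## B.6 Proof of Theorem 4.6

**The time change.** Choose a strictly decreasing sequence $v_k\downarrow\rho$ with

$$\mathrm{KL}_{\mathcal A_k}(P_{v_k}\|P_0)\le(\eta+1/k)\,\mathrm{KL}(P_{v_k}\|P_0).$$

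Take $v_1\le u_0$ so close to $\rho$ that $\mathrm{KL}(P_u\|P_0)\le2w(u)$ on $(\rho,v_1]$. By Lemma 3, every finite partition $\mathcal B$ satisfies

$$\limsup_k\mathrm{KL}_{\mathcal B}(P_{v_k}\|P_0)/w(v_k)\le\eta.\tag{18}$$

Put $x_k=(v_1-\rho)2^{-k^2}$. Let $\vartheta$ equal $v_k$ on $[\rho+2x_{k+1},\rho+x_k]$ and $v_1$ on $[\rho+x_1,1]$, and let it be linear in the gaps. From here on, $F$ and $\delta$ refer to $w\circ\vartheta$.

Fix $\mathcal B$ and $1<r<r'<1/\eta$. Set $t=\lfloor T(\rho+x_k)\rfloor$ and $L=TF(\rho+x_k/r')$. Then $\delta(L/T)=x_k/r'$, so $\rho+r\delta(L/T)\le t/T$ for large $T$. For the time-changed path,

$$L\ge T(x_k/r'-2x_{k+1})\,w(v_k),$$
$$\Lambda_{\mathcal B}\le(Tx_k+1)\,\mathrm{KL}_{\mathcal B}(P_{v_k}\|P_0)+2(2Tx_{k+1}+1)\,w(v_k).$$

Since $x_{k+1}/x_k\to0$, (18) gives

$$\limsup_k\,\limsup_T\,\Lambda_{\mathcal B}/L\le r'\eta<1.\tag{19}$$

**The category argument.** Let $p_s=dP_{\vartheta(s/T)}/dP_0$, and let $\mathbb P^g$ be the law with density $\prod_sp_s(gy_s)$. Choose $1<r_n\uparrow1/\eta$ with $r_n<1/\eta$. Let $U_n$ be the set of $g$ for which there are $T\ge n$ and $\sqrt T\le L\le T/n$ with

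$$\mathbb P^g\{\tilde\rho_{T,L}-\rho<r_n\delta(L/T)\}<1/n.$$

The map $g\mapsto p_s\circ g$ is continuous into $L^1(P_0)$, so $U_n$ is open. Every $g\in\bigcap_nU_n$ has the asserted property. By Baire's theorem, it remains to show that $U_n$ is dense.

Fix $g_0$ and a neighbourhood of it. For some finite partition $\mathcal B$, the neighbourhood contains $g_0\sigma$ for every relabeling $\sigma$ that preserves each cell of $\mathcal B_0=g_0^{-1}\mathcal B$. Put $\bar p_s=\mathbb E_{P_0}(p_s\circ g_0\mid\mathcal B_0)$, and let $\bar{\mathbb P}$ be the product law with these densities. Its total divergence up to time $t$ equals $\Lambda_{\mathcal B}$, and restriction to $\mathcal B_0$ loses none of it.

Take $r=r_n$. Fix $k$ so large that $L/T\le1/n$ and, by (19), $\limsup_T\Lambda_{\mathcal B}/L<1$. Apply Lemma 4 to $\bar{\mathbb P}$ and $\mathcal B_0$, with $x$ a small multiple of $L$. It gives $\bar{\mathbb P}(\tilde\rho_{T,L}<t/T)\to0$ as $T\to\infty$. Fix $T\ge n$ such that this probability is below $1/n$, $L\ge\sqrt T$, and $\rho+r_n\delta(L/T)\le t/T$.

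Identify each non-null cell of $\mathcal B_0$ with an interval carrying Lebesgue measure, and cut it into $2^N$ equal pieces. Let $\sigma_N$ permute these pieces uniformly at random, independently in each cell. We claim that, as $N\to\infty$,

$$\mathbb E\prod_{s\le T}p_s(g_0\sigma_Ny_s)\to\prod_{s\le T}\bar p_s(y_s)\quad\text{in }L^1(P_0^{\otimes T}).$$

Suppose first that each $p_s\circ g_0$ is constant on the pieces of some fixed generation. Distinct points $y_s$ eventually lie in distinct pieces, and the images of those pieces are drawn without replacement within each cell. Sampling with and without replacement agree in the limit, so bounded convergence proves the claim.

In general, replace each $p_s\circ g_0$ by its conditional expectation on a fine generation. This leaves $\bar p_s$ unchanged. It changes the product in $L^1$ by at most the sum of the individual $L^1$ errors, uniformly in $\sigma_N$. The claim follows.

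Thus, for large $N$, some realization of $\sigma_N$ has $\mathbb P^{g_0\sigma_N}(\tilde\rho_{T,L}<t/T)<1/n$. Then $g_0\sigma_N\in U_n$. $\square$

## B.7 Proof of Theorem 4.8

We construct continuous nondecreasing functions $\mu_0\le\mu_1\le\cdots$ with onsets $\rho_0>\rho_1>\cdots>1/4$. Start from $\mu_0(u)=(u-1/2)_+$. Given $\mu_n$, take $T$ large and set

$$t=\lfloor T\rho_n\rfloor,\quad\Lambda=\tfrac13\log\log T,\quad b=\lceil\log T\rceil,\quad M=\Big\lfloor\frac{\log T}{4\log b}\Big\rfloor.$$

For $1\le i\le M$, let $m_i=\lceil T^{1/4}\rceil b^i\le2\sqrt T$ and $a_i=\sqrt{2\Lambda/m_i}$. Let $\nu_i$ equal $0$ up to $(t-m_i)/T$, equal $a_i$ on $[(t-m_i+1)/T,t/T]$, and equal $a_1$ from $(t+1)/T$ on. Interpolate linearly in the two gaps. Let $\mathbb P_i$ be the law of the data when the mean is $\max\{\mu_n,\nu_i\}$.

These laws agree after time $t$, so they share the same $\mathbb P'$ in Lemma 4. Moreover,

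$$1+\chi^2\Big(\frac1M\sum_i\mathbb P_i\,\Big\|\,\mathbb P'\Big)=\frac1{M^2}\sum_{i,l}e^{a_ia_l\min(m_i,m_l)}\le\frac{e^{2\Lambda}}M+e^{2\Lambda/\sqrt b}\to1.$$

So for large $T$, some $i$ has $\mathbb P_i(\tilde\rho_T<t/T)\le\alpha_T+1/(n+1)$. Fix such $T=T_n$ and $i$, and put $\mu_{n+1}=\max\{\mu_n,\nu_i\}$.

This step changes the mean by at most $a_1$ and the onset by at most $3T^{-1/2}$. Both tend to zero with $T$. Choose the $T_n$ to grow so fast that the steps after the $n$th change the mean and the onset by at most $1/T_n$ in total. The uniform limit $\mu$ is continuous and nondecreasing, with onset $\rho=\lim\rho_n$.

At $T=T_n$, the law under $\mu$ is within $T^{-1/2}$ of $\mathbb P_i$ in total variation. Also $\mu\ge a_i$ from time $\rho+2/T$ on, so $T\delta(L_T/T)\le2+m_iL_T/\Lambda$. Therefore

$$\frac{\log\log T}{4L_T}\,T\delta(L_T/T)\le\tfrac32\Lambda+\tfrac34m_i\le m_i\le t-T\rho.$$

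The event in the theorem is thus contained in $\{\tilde\rho_T<t/T\}$, whose probability is at most $\alpha_T+o(1)$. $\square$

## B.8 Proofs of the Lemmas

**Proof of Lemma 1.** Agrawal (2020, Theorem I.3) proves the following. If $\hat p$ is the empirical distribution of $n$ independent draws from a law $p$ on $D$ points, then

$$\mathbb E\exp\{\gamma n\,\mathrm{KL}(\hat p\|p)\}\le(1-\gamma)^{-(D-1)}\qquad(0\le\gamma<1).$$

Given $\mathcal G_b$, the observations in $I$ are $n=|I|$ draws without replacement from the first $b$ observations. The exponential is convex in $\hat p$, so the bound carries over by the comparison of Hoeffding (1963).

For completeness, here is that comparison for vectors. Draw indices with replacement until $n$ distinct ones have appeared. These form a uniformly random set. Given the set, each of the first $n$ draws is uniform on it, so Jensen's inequality applies.

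Now take $\gamma=1-1/D$. $\square$

**Proof of Lemma 2.** For $b>0$, write $\varphi(a^2,b^2)=(a-b)^2\psi(a/b)$, where

$$\psi(z)=1+\frac{2z(z\log z-z+1)}{(z-1)^2},\qquad\psi(1)=2.$$

The function $\psi$ is continuously differentiable on $[0,\infty)$, is at least $1$, and tends to infinity. This gives the stated comparisons. It also gives the last assertion, since $q_l/p_l$ is bounded when $p$ is fixed and $q\ll p$.

Let $f(a,b)=\min\{\varphi(a^2,b^2),B(a-b)^2\}^{1/2}$, and choose $z_B$ with $\psi\ge B$ on $[z_B,\infty)$. On the cone $a\ge z_Bb$, we have $f=\sqrt B|a-b|$. On the cone $a\le z_Bb$, we have $f=b\,h(a/b)$ with $h$ Lipschitz on $[0,z_B]$. There the partial derivatives $h'(z)$ and $h(z)-zh'(z)$ are bounded. So $f$ is Lipschitz on $[0,\infty)^2$. Since $\Phi_B^{1/2}$ is the Euclidean norm of $(f(\sqrt{q_l},\sqrt{p_l}))_l$, the Lipschitz bound follows. $\square$

**Proof of Lemma 3.** We may assume that $\kappa=\mathrm{KL}(Q\|P_0)<\infty$ and that the cells $B_l$ of $\mathcal B$ have $P_0$-measure at least $p_*>0$. Since $\mathrm{KL}_{\mathcal B}\le\log(1/p_*)$, we may also assume that $\kappa\le\kappa_0:=\varepsilon^{-1}\log(1/p_*)$.

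Consider a set $A$ with $p=P_0(A)\le\gamma$, and let $q=Q(A)$. Then $\kappa\ge\varphi(q,p)$. If $q\le\sqrt\gamma$, then $\varphi(q,p)\ge(q-p)^2/(2\sqrt\gamma)$. Otherwise $\varphi(q,p)\ge q\{\frac12\log(1/\gamma)-1\}$. In either case

$$|Q(A)-P_0(A)|\le\xi_\gamma\sqrt\kappa,\qquad\text{where }\xi_\gamma\to0\text{ as }\gamma\to0.$$

For large $D$, there is a partition $\mathcal B'=(B'_l)$, coarser than $\mathcal A_D$, with $P_0(B_l\triangle B_l')\le\gamma$ for all $l$. Put $d_l=(Q-P_0)(B_l)$ and $d'_l=(Q-P_0)(B'_l)$. Then $|d_l-d_l'|\le2\xi_\gamma\sqrt\kappa$, and Pinsker's inequality gives $|d_l|,|d_l'|\le\sqrt\kappa$.

Now $\mathrm{KL}_{\mathcal B}=\sum_ld_l^2\,h(Q(B_l),P_0(B_l))$, where $h(x,y)=\varphi(x,y)/(x-y)^2$ extends continuously to $[0,1]\times[p_*/2,1]$. Passing to $\mathcal B'$ moves the arguments of $h$ by at most $\gamma+2\xi_\gamma\sqrt{\kappa_0}$. For small $\gamma$, we therefore have $|\mathrm{KL}_{\mathcal B}-\mathrm{KL}_{\mathcal B'}|\le\varepsilon\kappa$, uniformly in $Q$. Finally, $\mathrm{KL}_{\mathcal B'}\le\mathrm{KL}_D$. $\square$

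**Proof of Lemma 4.** Interpolate the marginals of $\mathbb P'$ by mixtures between grid points. This gives a weakly continuous path with onset at least $t/T$, so (1) proves the first assertion.

Let $\ell=\log(d\mathbb P/d\mathbb P')$, and let $\ell_{\mathcal B}$ be the log-likelihood ratio of the first $t$ cell labels. A change of measure gives

$$\mathbb P(\tilde\rho<t/T)\le e^{\Lambda_{\mathcal B}+2x-L}+\mathbb P(\ell_{\mathcal B}>\Lambda_{\mathcal B}+x)+\mathbb P(\ell-\ell_{\mathcal B}>x).$$

The cell likelihood ratios are bounded, and $z\log^2z\le C\varphi(z,1)$ on bounded subsets of $[0,\infty)$. So $\mathrm{Var}(\ell_{\mathcal B})\le C\Lambda_{\mathcal B}$, and Chebyshev's inequality bounds the middle term.

Next, $\mathbb Ee^{-(\ell-\ell_{\mathcal B})}\le1$, so $\mathbb E(\ell-\ell_{\mathcal B})_-\le1$. Hence $\mathbb E(\ell-\ell_{\mathcal B})_+\le\Lambda-\Lambda_{\mathcal B}+1$, and Markov's inequality bounds the last term. $\square$

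**Proof of Lemma 5.** The function $\lambda$ is nondecreasing and at most $\log\bar w$. For small $x$ we have $\lambda(x)\ge\log x$, because $F\le w$ on $[0,1]$. This gives $\Gamma_T=O(\log T)$.

For $2^m\le T<2^{m+1}$, the $k$th difference in $\Gamma_T$ is at most $\lambda(2^{k-m})-\lambda(2^{-m-1})$, and the weights $1/T$ sum to at most $1$. Summed over $m\le\log_2n$, these bounds telescope to at most $C(k+1)\log n$. Multiplying by $2^{-k/2}$ and summing over $k$ proves the second assertion.

If $w$ is log-concave, then $F(u)/w(u)=\int_0^\infty w(u-x)/w(u)\,dx$ is nondecreasing, where $w=0$ to the left of $\rho$. So $\lambda(2x)-\lambda(x)\le\log2$. Under the other condition in (a), the bound $\delta(2x)\le2\delta(x)$ gives $\lambda(2x)-\lambda(x)\le C$. In both cases $\Gamma_T\le2+C\sum_kk2^{-k/2}$. $\square$
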